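\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\proof}{\par\noindent{\bf Proof: }}
\newcommand{\QED}{\quad\rule{4pt}{8pt}\par\medskip}
\newcommand{\cC}{{\cal C}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\Cn}{{\cal C}n}

\title{A Short Proof of Lehmann's Representation Theorem
for Nonmonotonic Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann considered the operations that infer, from a set of formulas,
whatever holds in the models selected among its models by a choice
function. The function is required to map definable sets to definable sets
and to satisfy, on those sets, Contraction, Coherence and Local
Monotonicity. He characterized these operations, over an arbitrary
language, by five properties. A simpler proof of his theorem is given here,
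with no added assumption. The choice function is defined by an explicit
test, for which Contraction and Coherence are automatic. Completeness then
comes down to one chain of three inclusions, one for each of Lehmann's
three weak forms of monotonicity. No auxiliary monotonic logic, absorption
law or cumulativity lemma is needed. The proof also shows that each of
these operations may be represented by minimizing a smooth asymmetric
relation, which cannot in general be taken to be transitive.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper is about the proof of a known theorem, and it assumes no
acquaintance with nonmonotonic reasoning. The theorem is the main result
of Lehmann's~\cite[Theorem~4]{Leh:01}. It matches five properties of a
deduction operation with three properties of a choice function on models,
and it does so without connectives, compactness or an underlying monotonic
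logic.

Most of the original proof is devoted to completeness. There, the value of
the choice function on a set of models is specified through a set of
formulas that defines it. One must then show that this value does not
depend on the formulas used, and translate each property of choice
functions into a statement about formulas. A monotonic operation is built
and studied for these purposes. We shall instead say directly which members
of a set of models are chosen. Nothing then has to be shown to be well
defined, two of the three properties hold by the form of the definition,
and a single lemma gives the rest. The definition is a modification of the
canonical ordering of Kraus, Lehmann and Magidor~\cite{KLM:90}.

\section{Formulas and Models}
\label{sec:models}
The notation is that of~\cite{Leh:01}. A language is any set $\cL$, whose
elements are called formulas. Given a set $\cM$ of models and a relation
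$\models \: \subseteq \cM \times \cL$, put, for $A \subseteq \cL$ and
$X \subseteq \cM$,
\[
\widehat{A} = \{ x \in \cM \mid \forall a \in A ,\ x \models a \} ,
\qquad
\overline{X} = \{ a \in \cL \mid \forall x \in X ,\ x \models a \} .
\]
Both maps reverse inclusions,
$\widehat{A \cup B} = \widehat{A} \cap \widehat{B}$, and
\begin{equation}
\label{eq:galois}
X \subseteq \widehat{A} \quad \mbox{iff} \quad A \subseteq \overline{X} .
\end{equation}
\begin{definition}
The sets $\widehat{A}$, for $A \subseteq \cL$, are called definable.
Their collection is written $D_{\cM}$.
\end{definition}
A definable set $X = \widehat{A}$ satisfies $\widehat{\overline{X}} = X$.
Indeed, (\ref{eq:galois}) gives $X \subseteq \widehat{\overline{X}}$ and
$A \subseteq \overline{X}$, and the latter gives
$\widehat{\overline{X}} \subseteq \widehat{A}$.

\section{Plan of this work}
\label{sec:plan}
Sections~\ref{sec:ops} and~\ref{sec:choice} list the properties that appear
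on the two sides of the theorem. Section~\ref{sec:main} contains its
statement and the whole of its proof. Section~\ref{sec:props}, on which
that proof does not depend, extracts from the construction a representation
by a binary relation. Section~\ref{sec:comp} says what has been borrowed
and what has been saved, and Section~\ref{sec:conc} concludes.

\section{Nonmonotonic Operations}
\label{sec:ops}
Let $\cC : 2^{\cL} \longrightarrow 2^{\cL}$, and write $\cC(A , B)$ for
$\cC(A \cup B)$. In the following five properties, $A$, $B$ and $E$ range
over all subsets of $\cL$.
\[
\begin{array}{ll}
\mbox{\bf Inclusion} & A \subseteq \cC(A) \\[4pt]
\mbox{\bf Idempotence} & \cC(\cC(A)) = \cC(A) \\[4pt]
\mbox{\bf Cautious Monotonicity} &
A \subseteq B \subseteq \cC(A) \Rightarrow \cC(A) \subseteq \cC(B) \\[4pt]
\mbox{\bf Conditional Monotonicity} &
\cC(A , B) \subseteq \cC(\cC(A) , B) \\[4pt]
\mbox{\bf Threshold Monotonicity} &
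\cC(A) \subseteq B \subseteq E \Rightarrow \cC(B) \subseteq \cC(E)
\end{array}
\]
The first two are Tarski's. The third is due to Gabbay~\cite{Gab:85} and,
for infinite sets, to Makinson~\cite{Mak:89}. The last two were introduced
in~\cite{Leh:01}.

\section{Choice functions}
\label{sec:choice}
A {\em definability-preserving} choice function, a notion due to
Schlechta~\cite{Sch:92}, is a map $f : D_{\cM} \longrightarrow D_{\cM}$.
In the following three properties, $X$ and $Y$ range over definable sets,
as they do in~\cite[Section~6]{Leh:01}.
\[
\begin{array}{ll}
\mbox{\bf Contraction} & f(X) \subseteq X \\[4pt]
\mbox{\bf Coherence} &
X \subseteq Y \Rightarrow X \cap f(Y) \subseteq f(X) \\[4pt]
\mbox{\bf Local Monotonicity} &
f(X) \subseteq Y \subseteq X \Rightarrow f(Y) \subseteq f(X)
\end{array}
\]
They come from the theory of choice: see Chernoff~\cite{Che:54} for the
second, and Aizerman and Malishevski~\cite{AM:81} for the third.

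\section{Representation result}
\label{sec:main}
\begin{theorem}[Lehmann]
\label{the:main}
For any language $\cL$ and any $\cC : 2^{\cL} \longrightarrow 2^{\cL}$,
conditions~\ref{syn} and~\ref{sem} are equivalent.
\begin{enumerate}
\item \label{syn}
Inclusion, Idempotence, Cautious Monotonicity, Conditional Monotonicity and
Threshold Monotonicity hold for $\cC$.
\item \label{sem}
For some set $\cM$, some relation $\models \: \subseteq \cM \times \cL$ and
some $f : D_{\cM} \longrightarrow D_{\cM}$ that satisfies Contraction,
Coherence and Local Monotonicity, one has
$\cC(A) = \overline{f(\widehat{A})}$ for every $A \subseteq \cL$.
\end{enumerate}
\end{theorem}
\proof
We begin with soundness, and assume~\ref{sem}. Since $f(\widehat{A})$ is
definable,
\begin{equation}
\label{eq:dp}
\widehat{\cC(A)} = f(\widehat{A}) .
\end{equation}
Inclusion follows from Contraction, by~(\ref{eq:galois}). If
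$A \subseteq B \subseteq \cC(A)$, then
$f(\widehat{A}) \subseteq \widehat{B} \subseteq \widehat{A}$. Local
Monotonicity gives $f(\widehat{B}) \subseteq f(\widehat{A})$, hence
$\cC(A) \subseteq \cC(B)$. This is Cautious Monotonicity.

The other three properties are obtained together. Let
$\cC(A) \cup B \subseteq E$. By Contraction, (\ref{eq:dp}), Contraction
again and Coherence,
\[
f(\widehat{E}) \subseteq \widehat{E} \subseteq
f(\widehat{A}) \cap \widehat{B} = f(\widehat{A}) \cap \widehat{A \cup B}
\subseteq f(\widehat{A \cup B}) ,
\]
and therefore
\[
\cC(A , B) \subseteq \overline{\widehat{E}} \subseteq \cC(E) .
\]
The case $E = \cC(A) \cup B$ is Conditional Monotonicity. The case
$\cC(A) \subseteq B \subseteq E$, in which $A \cup B = B$, is Threshold
Monotonicity. For $B = E = \cC(A)$, the first inclusion reads
$\cC(\cC(A)) \subseteq \overline{f(\widehat{A})} = \cC(A)$, which, with
Inclusion, is Idempotence.

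\medskip
We turn to completeness, and assume~\ref{syn}. Let $\cM$ be the set of
{\em theories}, i.e., of sets $T \subseteq \cL$ with $\cC(T) = T$, and let
$T \models a$ mean $a \in T$. Thus $\widehat{A}$ consists of the theories
that include $A$. By Idempotence and Inclusion,
\begin{equation}
\label{eq:member}
\cC(A) \in \widehat{\cC(A)} \subseteq \widehat{A} .
\end{equation}
For any $X \subseteq \cM$, let $f(X)$ be the set of those $T \in X$ that
pass the following test:
\begin{equation}
\label{eq:test}
\mbox{for every } B \subseteq T , \qquad
\cC(B) \in X \ \Rightarrow \ \cC(B) \subseteq T .
\end{equation}
Contraction is part of the definition. Coherence holds because the test can
only become easier when $X$ shrinks. Taking $B = A$ in the test shows that
\begin{equation}
\label{eq:upper}
\cC(A) \in Y \subseteq \widehat{A} \ \Rightarrow \
f(Y) \subseteq \widehat{\cC(A)} .
\end{equation}
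\begin{lemma}
\label{le:key}
For every $A \subseteq \cL$, $f(\widehat{A}) = \widehat{\cC(A)}$.
\end{lemma}
\proof
By~(\ref{eq:member}) we may take $Y = \widehat{A}$ in~(\ref{eq:upper}),
which gives one inclusion. For the other, let $T \in \widehat{\cC(A)}$.
Then $T \in \widehat{A}$. To check~(\ref{eq:test}), suppose
$B \subseteq T$ and $\cC(B) \in \widehat{A}$, i.e.,
$A \subseteq \cC(B)$. Then
\begin{equation}
\label{eq:chain}
\cC(B) \subseteq \cC(A , B) \subseteq \cC(\cC(A) , B) \subseteq \cC(T) = T .
\end{equation}
The first step is Cautious Monotonicity, applied to
$B \subseteq A \cup B \subseteq \cC(B)$. The second is Conditional
Monotonicity. The third is Threshold Monotonicity, applied to
$\cC(A) \subseteq \cC(A) \cup B \subseteq T$.
\QED
By the lemma, $f$ restricts to a map from $D_{\cM}$ to $D_{\cM}$. Also by
the lemma, $\overline{f(\widehat{A})}$ is the intersection of the theories
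that include $\cC(A)$. Since $\cC(A)$ is one of them, this intersection is
$\cC(A)$. Finally, if $f(\widehat{A}) \subseteq Y \subseteq \widehat{A}$,
then $\cC(A) \in Y$ by~(\ref{eq:member}) and the lemma, so
that~(\ref{eq:upper}) gives
$f(Y) \subseteq \widehat{\cC(A)} = f(\widehat{A})$. This is Local
Monotonicity, and the theorem is proved.
\QED

\section{Properties of the construction}
\label{sec:props}
\subsection{A binary relation}
The test~(\ref{eq:test}) compares $T$ with one member of $X$ at a time, and
so it is a minimality condition. For a binary relation $\prec$ on a set of
models, let $\min(X)$ be the set of those $x \in X$ for which no $y \in X$
has $y \prec x$. Following~\cite{KLM:90}, call $\prec$ {\em smooth} if, for
every definable $X$ and every $x \in X - \min(X)$, some $y \in \min(X)$ has
$y \prec x$.
\begin{theorem}
\label{the:rel}
An operation $\cC$ has the five properties of Section~\ref{sec:ops} iff
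there are $\cM$, $\models$ and a smooth asymmetric relation $\prec$ on
$\cM$ such that, for every $A \subseteq \cL$, the set $\min(\widehat{A})$
is definable and $\cC(A) = \overline{\min(\widehat{A})}$.
\end{theorem}
\proof
For the {\em if} part, $\min$ satisfies Contraction and Coherence whatever
the relation. Let $\min(X) \subseteq Y \subseteq X$, with $X$ definable. By
smoothness, for any $x \in Y - \min(X)$ there is some $y \prec x$ in
$\min(X)$, hence in $Y$, and so $x \notin \min(Y)$. Thus Local Monotonicity
holds, and Theorem~\ref{the:main} applies.

For the {\em only if} part, take the theories as models and put
\begin{equation}
\label{eq:prec}
S \prec T \quad \mbox{iff} \quad
S \not\subseteq T \mbox{ and } S = \cC(B) \mbox{ for some } B \subseteq T .
\end{equation}
Then $\min$ is the function $f$ defined by~(\ref{eq:test}), and only
smoothness and asymmetry remain to be checked. By~(\ref{eq:member}) and
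Lemma~\ref{le:key}, $\cC(A)$ is minimal in $\widehat{A}$. If
$T \in \widehat{A}$ is not minimal, then $\cC(A) \not\subseteq T$ by the
same lemma, so $\cC(A) \prec T$. This is smoothness. If $S \prec T$, with
$B$ as in~(\ref{eq:prec}), then $S$ is minimal in $\widehat{B}$ and
$T \in \widehat{B}$, which excludes $T \prec S$.
\QED

\subsection{Transitivity}
Theorem~\ref{the:rel} does not reduce Lehmann's semantics to smooth partial
orders in the style of Shoham~\cite{Sho:87}: transitivity cannot be added
to it. The obstacle is the Loop rule of~\cite{KLM:90}, as the following
example shows.

Let $\cL = \{ a_{0} , a_{1} , a_{2} , d \}$ and
$\cM = \{ m_{0} , m_{1} , m_{2} , n \}$, with indices taken modulo~$3$. Let
$m_{i}$ satisfy exactly $a_{i}$ and $a_{i+1}$, and let $n$ satisfy only
$d$. The definable sets are $\cM$, the three pairs
$\widehat{\{ a_{i} \}} = \{ m_{i-1} , m_{i} \}$, the singletons and
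$\emptyset$. Put $f(\cM) = \{ n \}$,
$f(\{ m_{i-1} , m_{i} \}) = \{ m_{i} \}$, and $f(X) = X$ otherwise.
Contraction is clear. Coherence needs checking only when $X$ is a pair and
$Y = \cM$, and then $X \cap f(Y)$ is empty. A definable set $Y$ between
$f(X)$ and $X$ equals one of the two, so $f(Y) = f(X)$ and Local
Monotonicity holds. The operation $\cC$ defined by $f$ therefore has the
five properties, and $\cC(\{ a_{i} \}) = \{ a_{i} , a_{i+1} \}$.

Suppose a smooth transitive relation $\prec$, on any set of models, defined
this operation, and write $\preceq$ for its reflexive closure. Let $x$ be a
minimal model of $a_{0}$. It satisfies $a_{1}$, so there is a minimal model
$y \preceq x$ of $a_{1}$. In the same way there is a minimal model
$z \preceq y$ of $a_{2}$. Now $z \models a_{0}$ and $z \preceq x$, whence
$z = x$ and $x \models a_{2}$. It would follow that
$a_{2} \in \cC(\{ a_{0} \})$, which is false.

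\section{Comparison with previous work}
\label{sec:comp}
The only earlier proof of Theorem~\ref{the:main} that we know of is the one
in~\cite{Leh:01}. The soundness argument above is Lehmann's, rearranged so
that Idempotence comes out of the same calculation as Conditional and
Threshold Monotonicity. The use of theories as models is also his and, by
Lemma~\ref{le:key}, our $f$ agrees with his on definable sets.

The difference lies in the route to completeness. Lehmann takes the
equation of Lemma~\ref{le:key} as the {\em definition} of $f$. In support
of it he proves Cumulativity (his Lemma~1), identifies the monotonic
operation $\Cn(A) = \overline{\widehat{A}}$ with
$\bigcap_{B \subseteq \cL} \cC(A , B)$ (Lemma~6), places $\Cn(A)$ between
$A$ and $\cC(A)$ (Lemma~7), and derives the absorption laws
$\cC(\Cn(A)) = \cC(A) = \Cn(\cC(A))$ (Lemmas~8 and~9). Coherence then
requires the inclusion $\cC(A , B) \subseteq \Cn(\cC(A) , B)$ and a
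calculation that carries it over to sets of models. In
Section~\ref{sec:main}, the chain~(\ref{eq:chain}) takes the place of this
development. There is no independence of representatives to check,
Coherence uses no property of $\cC$, and each of the three weak forms of
monotonicity is invoked exactly once. Lehmann's later treatment of the
larger family of cumulative operations~\cite{Leh:02} still defines $f$
through $\Cn$ and the absorption laws.

The relation~(\ref{eq:prec}) has a well-known ancestor. With $S \neq T$ in
place of $S \not\subseteq T$, it is the ordering of the canonical
cumulative model of~\cite{KLM:90}, in the form given for theories
in~\cite[Definitions~10 and~11]{Leh:02}, where it serves to study Loop.
Makinson~\cite{Mak:89} represented cumulative operations by binary
relations in a language without connectives, and Kontinen, Meier and
Sauerwald~\cite{KMS:26} have recently carried the ordering
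of~\cite{KLM:90} over to dependence logic. That ordering does not prove
Theorem~\ref{the:main}, because it does not preserve definability. Under
it, no member of $\widehat{A}$ other than $\cC(A)$ is minimal, whereas
every definable set of theories contains the theory $\cL$. The observation
made here is that, once $S \neq T$ is replaced by $S \not\subseteq T$, the
three weak forms of monotonicity make all the theories that include
$\cC(A)$ minimal.

The implication proved by~(\ref{eq:chain}) is a syntactic form of the
condition
$f(Y) \subseteq X \Rightarrow Y \cap f(X) \subseteq f(Y)$, called
$(\mu Cum0)$ by Gabbay and Schlechta~\cite{GS:08}. They show that, on
domains not closed under finite unions, cumulativity splits into infinitely
many conditions, of which this is the first. We do not need the others,
because the set of models is ours to choose. Accordingly,
Theorem~\ref{the:rel} is a statement about operations. It does not say that
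a choice function given in advance comes from a relation on its own models.

\section{Conclusion}
\label{sec:conc}
Completeness in Lehmann's theorem follows from one explicit definition and
one lemma, and the part played by each hypothesis is visible. Inclusion and
Idempotence make $\cC(A)$ a model of $A$, which rules out every theory that
does not include it. The three weak forms of monotonicity, applied one
after the other, show that no other model of $A$ is ruled out.

The argument depends on $\cC(A)$ being itself a model. It therefore does
not, as it stands, give the separate result~\cite[Theorem~5]{Leh:01} on
classical connectives, whose models are the maximal consistent sets.

\end{document}
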